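# The size of smooth hidden variable models with finite memory for generic iterated function systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider iterated function systems generated by $k\ge2$ diffeomorphisms of a closed connected manifold of dimension $r\ge2$, with all transitions allowed and a scalar observable. For a generic such system, an exact $C^1$ hidden variable model whose predictions forget the initial hidden state in bounded time needs at least $k^{r-1}/(6r)$ copies of the state space, however many hidden variables it has. We construct such a model with at most $24k^{r-1}/r$ copies. On a nonempty open set of systems, every exact $C^1$ model with at most $k^{r-1}/(6r^2)$ copies is exponentially unstable in mean square.

## 1 Introduction

A model learnt from partial observations starts from a guess of the unobserved variables, and errors in this guess should die out. For a single generic diffeomorphism, delay coordinates give a model that is a copy of the true system and forgets the guess in finitely many steps [16]. We show that for random systems these two properties are generically incompatible, and we determine by how much.

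Let $M$ be a closed connected smooth manifold of dimension $r\ge2$, and let $k\ge2$. We study the iterated function system (IFS) and observations
$$x_{t+1}=f_{\omega_t}(x_t),\qquad z_t=\psi(x_t),$$
where $(\psi,f)\in\mathcal S:=C^1(M,\mathbb R)\times\mathrm{Diff}^1(M)^k$. The sequence $\omega$ is a stationary Markov chain on $\{1,\dots,k\}$ whose transition probabilities are all at least $p_0>0$.

Stark, Broomhead, Davies and Huke [14] proved that generically $2r+1$ delays embed $M$, once for each of the $k^{2r}$ symbol sequences in the window. Gibson and Lamb [4] set out to remove this redundancy. They recover $\omega$ from the data and then, following [15], fit a model with hidden variables $h_t\in\mathbb R^V$. Driven by the observed $z_t$, such a model reads
$$(\hat z_{t+1},h_{t+1})=g_{\omega_t}(z_t,h_t). \tag{1}$$
The loss is $\sum_t(\hat z_t-z_t)^2$, and $h_0$ may be one of the fitted parameters.

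We call the copies of $M$ carried by an exact $C^1$ model its *sheets* (Definition 2.1). The delay model has $k^{2r}$ sheets, and the model sought in [4] has one. A model has *finite memory* if there is $N$ such that $\hat z_t=z_t$ for all $t\ge N$ and all $x_0,\omega,h_0$. Our main result gives the least number of sheets compatible with finite memory, up to an absolute constant.

**Theorem 1.1.**

(a) *For a residual set of $(\psi,f)\in\mathcal S$, every exact model with finite memory has at least $\max\{k,\ k^{r-1}/(6r)\}$ sheets, whatever the value of $V$.*

(b) *For an open dense set of $(\psi,f)\in\mathcal S$, there is an exact model with finite memory and at most $24k^{r-1}/r$ sheets. If $r=2$, it has exactly $k$ sheets.*

Replacing finite memory by asymptotic stability does not remove the obstruction in general. Let $J_N=\partial\hat z_N/\partial h_0$, evaluated at the point of a given sheet that corresponds to $x_0$. At an exact model, an error $v$ in $h_0$ changes the loss by $\sum_t(J_tv)^2+o(|v|^2)$.

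**Theorem 1.2.** *Let $x_0$ be distributed according to a smooth volume on $M$, independently of $\omega$, and let $\Lambda>1$. There is a nonempty open set $\mathcal U\subset\mathcal S$, containing volume-preserving systems, with the following property. For every exact model of a system in $\mathcal U$ with at most $k^{r-1}/(6r^2)$ sheets, there is $c>0$ such that*
$$\mathbb E\,|J_N|^2\ge c\,\Lambda^N$$
*for every $N\ge1$ and every initial sheet.*

These results do not contradict the identifiability statement of [4]. They limit the stability that its minimal models, or any models of comparable size, can have.

The best earlier upper bound we know is the $k^{2r}$ that follows from [14], and we know of no earlier lower bound. For switched linear systems, gains that depend on several past symbols are a standard tool [7], and dead-beat stabilisation is studied in [3]. Our lower bounds cover nonlinear models of arbitrary dimension. Exploding gradients in the training of chaotic models are analysed in [9], where feeding the data back into the model is proposed as a remedy. In Theorem 1.2 the data are fed back at every step. Our proofs use a theorem of Lovász on generic hyperplanes [8, 13], a potential argument of Miller [10], and unavoidable sets of words [1, 12].

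The argument has three stages:

- We follow backwards the errors that a model erases, and show that one sheet can serve only a small set of pasts (Section 3).
- We construct a model that records its past only along an unavoidable set of words (Section 4).
- We make the first stage quantitative for systems that strongly expand the level sets of $\psi$ on part of $M$ (Section 5).

Section 2 contains the common tools. Examples follow in Section 6 and conclusions in Section 7.

## 2 Hidden variable models and their sensitivity

### 2.1 Sheets

**Definition 2.1 (Exact model).** An *exact model with $n$ sheets* consists of $C^1$ maps $g_1,\dots,g_k$ of $\mathbb R\times\mathbb R^V$ to itself, a set $Q$ with $n\ge1$ elements, a map $\delta:Q\times\{1,\dots,k\}\to Q$, and $C^1$ maps $H_q:M\to\mathbb R^V$ for $q\in Q$, such that
$$g_i\circ(\psi,H_q)=(\psi,H_{\delta(q,i)})\circ f_i\qquad\text{for all }q,i. \tag{2}$$

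The sheets are the maps $(\psi,H_q)$. They are embeddings in our construction, but the lower bounds do not assume this. In the delay model, $q$ lists the last $2r$ symbols, and $H_q$ stores them together with the previous $2r$ observations.

**Remark 2.2.** In [4, Theorem 4.1] the learnt and true systems are related by diffeomorphisms $\Theta_\Omega$, indexed by words of fixed length. If $\Theta_\Omega$ depends only on the first $j\ge1$ letters, the conjugacy relation reads
$$\Theta_{\omega_1\cdots\omega_j}=g_{\omega_0}\circ\Theta_{\omega_0\cdots\omega_{j-1}}\circ f_{\omega_0}^{-1}.$$
The right side does not involve $\omega_j$. As all words are allowed, induction shows that $\Theta_\Omega$ is independent of $\Omega$. Hence that model has one sheet.

### 2.2 The tree of pasts

Fix a root $y\in M$. For words $u$, which we also call nodes, put
$$x_\emptyset=y,\qquad x_{ui}=f_i^{-1}(x_u),\qquad c_u=d\psi(x_u),\qquad A_{ui}=Df_i(x_{ui}).$$
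We write $u\preceq v$ if $u$ is a prefix of $v$, and $u^-$ for $u$ without its last letter. Given an exact model, define covectors at $x_u$ by
$$\phi_{\emptyset,q}=c_\emptyset,\qquad \phi_{u,q}=J_{|u|}\,DH_q(x_u)\quad(u\ne\emptyset).$$
Here $J_{|u|}$ is computed along the trajectory from $x_u$ to $y$, started on sheet $q$.

**Proposition 2.3.** *For $v\in\ker c_{ui}$ we have $\phi_{ui,q}(v)=\phi_{u,\delta(q,i)}(A_{ui}v)$.*

*Proof.* Differentiate (2) at $x_{ui}$ in the direction $v$. Since $c_{ui}v=0$, this gives
$$\partial_hg_i\;DH_q(x_{ui})v=\big(c_uA_{ui}v,\ DH_{\delta(q,i)}(x_u)A_{ui}v\big).$$
If $u=\emptyset$, the first component is the assertion. Otherwise apply $J_{|u|}$ to the second component and use the chain rule in (1). ∎

The number $V$ does not appear in this identity, and it will not appear in our bounds.

### 2.3 Small sets of pasts

Throughout, let
$$m=r-1,\qquad \beta=k(1-1/r),\qquad\text{so that}\quad \beta^{j}>k^{j}/e\quad\text{for }0\le j\le m.$$
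Cut the tree at some depth, and call the words of that length *leaves*. For a set $S$ of leaves, put $\mu_u(S)=\mathbf 1_S(u)$ if $u$ is a leaf, and otherwise
$$\mu_u(S)=\min\Big\{1,\ \beta^{-1}\sum_{i=1}^k\mu_{ui}(S)\Big\}.$$
By induction, $\mu_u$ is monotone and subadditive, and depends only on the leaves of $S$ that extend $u$. The set of all leaves extending $uw$ has $\mu_u$ at most $\beta^{-|w|}$. The following is a form of Miller's argument [10].

**Proposition 2.4.** *For each node $u$, let $D_u$ be a set of leaves extending $u$ with $\mu_u(D_u)\le1/r$. Then some leaf lies in no $D_u$.*

*Proof.* Let $S_u=\bigcup_{v\preceq u}D_v$, so that $\mu_\emptyset(S_\emptyset)<1$. Suppose $\mu_u(S_u)<1$ and $u$ is not a leaf. Then $\mu_{ui}(S_u)<\beta/k=1-1/r$ for some $i$, and so $\mu_{ui}(S_{ui})<1$. We arrive at a leaf $\ell$ with $\mu_\ell(S_\ell)<1$, that is, $\ell\notin S_\ell$. ∎

## 3 Counting the sheets of models with finite memory

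### 3.1 Generic IFSs

Fix a continuous frame of $TM$ over an open dense set $M_0\subset M$, and a root $y\in M_0$.

**Hypothesis 3.1 (Generic IFS).** The points $x_u$ are distinct and lie in $M_0$. The entries of all the $c_u$ and $A_u$ are algebraically independent over $\mathbb Q$.

**Proposition 3.2.** *Hypothesis 3.1 holds on a residual subset of $\mathcal S$.*

*Proof.* Fix a depth and a nonzero rational polynomial in the entries up to that depth. Consider the systems for which the points up to that depth are distinct and lie in $M_0$, and the polynomial does not vanish. They form an open set, and it suffices to prove that this set is dense.

Suppose the points of depth at most $j$ are distinct. Perturbing the maps $f_i^{-1}$ near the points of depth $j$ moves the points of depth $j+1$ independently and fixes the earlier ones. By induction we can make all the points distinct and place them in $M_0$. Local perturbations that keep these points in place then vary the entries independently. ∎

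The same proof works in every $C^s$ topology.

We need two facts about subspaces of $\mathbb R^r$ defined over a subfield $\mathbb F\subset\mathbb R$. The first is elementary. If $X_1,\dots,X_k$ are such subspaces, and the entries of the $r\times r$ matrices $A_1,\dots,A_k$ are algebraically independent over $\mathbb F$, then
$$\dim\sum_iA_iX_i=\min\Big\{r,\ \sum_i\dim X_i\Big\}. \tag{3}$$

**Theorem 3.3 (Lovász [8]; see [13] for a full proof).** *Let $(W_\ell)_{\ell\in S}$ be finitely many nonzero subspaces defined over $\mathbb F$. Let the entries of the covector $c$ be algebraically independent over $\mathbb F$. Then*
$$\dim\sum_{\ell\in S}(W_\ell\cap\ker c)=\min_{\mathcal P}\sum_{I\in\mathcal P}\Big(\dim\sum_{\ell\in I}W_\ell-1\Big),$$
*where $\mathcal P$ ranges over the partitions of $S$.*

### 3.2 Proof of Theorem 1.1(a)

Assume Hypothesis 3.1, and take an exact model with $n$ sheets and finite memory. We use only that $J_N\equiv0$ for some $N\ge1$.

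Cut the tree at depth $N$. Put $W_{\ell,q}=\mathbb R^r$ at the leaves, and define recursively
$$W_{u,q}=\sum_{(q',i):\ \delta(q',i)=q}A_{ui}\big(W_{ui,q'}\cap\ker c_{ui}\big).$$
The covectors $\phi_{\ell,q}$ are zero at the leaves. By Proposition 2.3 and induction, $\phi_{u,q}$ vanishes on $W_{u,q}$.

The space $W_{u,q}$ is defined over the field generated by the entries of $c_v$ and $A_v$ with $v\succ u$. Hence Theorem 3.3 and (3) apply at each step of the recursion. For the same reason, $c_\emptyset$ cannot vanish on a nonzero $W_{\emptyset,q}$. Therefore
$$W_{\emptyset,q}=0\quad\text{for every }q. \tag{4}$$

Suppose first that $n<k$. Assume that each child $ui$ of $u$ has a sheet $q_i$ with $W_{ui,q_i}=\mathbb R^r$. Two of the sheets $\delta(q_i,i)$ coincide, so some $W_{u,q}$ equals $\mathbb R^r$ by (3). By induction this holds at the root, contradicting (4). So $n\ge k$.

For the main bound, fix $d\in\{1,2\}$ with $\beta^d\ge2$. We deal at the end with the cases where no such $d$ exists. We have
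$$\beta^a+\beta^b\le\beta^{a+b}\qquad(a,b\ge d). \tag{5}$$

Start the trajectory from every leaf $\ell$ on one fixed sheet, and let $q(\ell,u)$ be its sheet at the node $u\preceq\ell$. Write
$$W_u(\ell)=W_{u,q(\ell,u)},\qquad W_u(S)=\sum_{\ell\in S}W_u(\ell).$$
Say that a leaf $\ell\succeq u$ *reaches* $u$ if $\dim W_v(\ell)>d$ whenever $u\prec v\preceq\ell$.

**Proposition 3.4.** *If every leaf in $S$ reaches $u$, then $\mu_u(S)\le\beta^{\dim W_u(S)-r}$.*

*Proof.* The bound is trivial if $S$ is empty or $\dim W_u(S)=r$. This covers the case where $u$ is a leaf. In the other cases we use induction from the leaves. Let $S_i$ be the set of leaves in $S$ that extend $ui$, and put
$$X_i=\sum_{\ell\in S_i}\big(W_{ui}(\ell)\cap\ker c_{ui}\big).$$
All the spaces $A_{ui}X_i$ lie in the proper subspace $W_u(S)$. By (3), $\sum_i\dim X_i\le\dim W_u(S)$.

Theorem 3.3 partitions each $S_i$ into blocks $I$ such that the numbers $d_I=\dim W_{ui}(I)-1$ add up to $\dim X_i$. Each $d_I$ is at least $d$, because the leaves reach $u$. They also reach $ui$, so the induction hypothesis applies to each block. Summing over the blocks of all the $S_i$ and using (5),
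$$\mu_u(S)\le\beta^{-1}\sum_I\beta^{d_I+1-r}\le\beta^{\sum_Id_I-r}\le\beta^{\dim W_u(S)-r}.\qquad∎$$

Let $D_u$ be the set of leaves $\ell$ that reach $u$ and have $\dim W_u(\ell)\le d$. Split $D_u$ according to $q(\ell,u)$. On each part the space $W_u(\ell)$ is constant, so Proposition 3.4 gives $\mu_u(D_u)\le n\beta^{d-r}$.

By (4), the sets $D_u$ cover all leaves. Proposition 2.4 therefore forces
$$n>\frac{\beta^{r-d}}{r}>\frac{k^{r-d}}{er}.$$
If $\beta\ge2$, take $d=1$. If $k=2$ and $r\ge4$, then $\beta\ge3/2$ and we take $d=2$. Both choices give $n>k^{r-1}/(6r)$. The remaining cases are $(k,r)=(2,2),(2,3),(3,2)$, where $k^{r-1}/(6r)<1$. ∎

## 4 Constructing a model with few sheets

In this section words are read in chronological order. For a word $w$, let $\mathbf z_w(x)\in\mathbb R^{|w|}$ list the $|w|$ observations that precede $x$ on the trajectory arriving at $x$ by $w$. For $|w|=m$ put $\Psi_w=(\mathbf z_w,\psi):M\to\mathbb R^r$.

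Let $l=2r+1$. The theorem of [14] (see also [4, Theorem 2.2]) states that, on an open dense subset of $\mathcal S$, any $l$ consecutive observations along any fixed symbol sequence embed $M$. On this set $\mathbf z_w$ is an embedding whenever $|w|=l$.

### 4.1 Unavoidable words

A nonempty word is a *prenecklace* if none of its suffixes is lexicographically smaller than its prefix of the same length. Let $Q$ be the set of prenecklaces of length at most $m$. It contains all single letters and is closed under taking nonempty prefixes. The following is essentially known [1].

**Proposition 4.1.** *We have $|Q|\le12k^m/m$. Every word of length $mk^m$ contains a prenecklace of length $m$.*

*Proof.* A Lyndon word is a word strictly smaller than its nontrivial rotations, so there are at most $k^j/j$ of length $j$. Every prenecklace $w$ is a prefix of $vvv\cdots$ for a Lyndon word $v$ with $|v|\le|w|$ [2]. Since $m/(m-a)\le a+1$ for $0\le a<m$,
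$$|Q|\le\sum_{j=1}^m(m-j+1)\frac{k^j}{j}\le\frac{k^m}{m}\sum_{a\ge0}(a+1)^22^{-a}=\frac{12k^m}{m}.$$
If a window of length $m$ is not a prenecklace, then a window starting fewer than $m$ places later is strictly smaller. This can happen at most $k^m-1$ times in a row. ∎

**Proposition 4.2.** *Let $T=(r+1)(mk^m+1)$. For an open dense set of systems, there are compact sets $K_w\subset M$, for $w\in Q$ with $|w|=m$, such that:*

1. *$D\Psi_w$ is invertible on $K_w$;*
2. *every trajectory $x_0,\dots,x_T$ has a time $t\ge m$ with $w=\omega_{t-m}\cdots\omega_{t-1}\in Q$ and $x_t\in K_w$.*

*Proof.* Fix a word of length $T$. By Proposition 4.1 it contains $r+1$ prenecklaces of length $m$ whose windows, of $r$ times each, are disjoint. We require that along every trajectory with this word, one of the $r+1$ determinants $\det D\Psi_w(x_t)$ is nonzero. By compactness this condition is open. If it holds for all words of length $T$, we can take $K_w=\{|\det D\Psi_w|\ge\kappa\}$ for a small $\kappa>0$.

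For density we may work with smooth systems. Fix the pattern of coincidences among $x_0,\dots,x_T$, with $a$ distinct points. A failure of the condition constrains the 1-jets of $(\psi,f)$ at these points in two ways.

First, each distinct equation $f_{\omega_t}(x_t)=x_{t+1}$ has codimension $r$, and these equations are independent. They are the edges of a connected graph on $a$ vertices.

Second, the determinants vanish. In charts, and computed at the start of its window, each determinant is a polynomial in the derivatives of $\psi$ and $f$. This polynomial is nonzero for every pattern. To see this, take each $d\psi$ to be the first coordinate and each $Df_i$ to be the same cyclic permutation of coordinates.

If a point repeats, the graph contains a cycle and so has at least $a$ edges. With one determinant, the codimension is at least $ra+1$. If no point repeats, there are $a-1$ edges, and the $r+1$ determinants involve disjoint sets of variables. The codimension is again at least $ra+1$.

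The $a$ points have only $ra$ degrees of freedom. By the multijet transversality theorem [5, Chapter II, §4], a generic smooth system has no failure. ∎

### 4.2 Procedure to correct the hidden state

Take a system in both open dense sets above. Embed $M$ in some $\mathbb R^\nu$, and extend $\psi$ and the $f_i$ to $C^1$ maps on $\mathbb R^\nu$. For $|w|=l$, choose a $C^1$ map $L_w:\mathbb R^l\to\mathbb R^\nu$ with $L_w\circ\mathbf z_w=\mathrm{id}_M$.

For $w\in Q$ with $|w|=m$, there are $C^1$ maps $R_w:\mathbb R^\nu\times\mathbb R^r\to\mathbb R^\nu$ and $\rho>0$ such that, for $x\in M$,
$$R_w(p,\Psi_w(x))=x\qquad\text{if }p=x,\text{ or if }x\in K_w\text{ and }|p-x|<\rho. \tag{6}$$
Indeed, consider $(p,\zeta)$ near the compact set $\{(x,\Psi_w(x)):x\in K_w\}$. By the inverse function theorem, $\Psi_w(\sigma)=\zeta$ has a unique solution $\sigma(p,\zeta)\in M$ near $p$, and $\sigma$ is $C^1$. Take $R_w=p+\theta\cdot(\sigma-p)$, where $\theta$ is a cut-off supported in this neighbourhood and equal to 1 near the compact set.

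Let $\Delta=\{(x,x,\psi(x)):x\in M\}$. There is $\varepsilon>0$ with the following property along every trajectory.

$(\ast)$ *Suppose $p_{s+1}=f_{\omega_s}(p''_s)$, and $(p_s,p_s'',z_s)$ is within $\varepsilon$ of $\Delta$, for $t\le s<t+l$. Then $|p_t-x_t|<\rho$.*

Otherwise, letting $\varepsilon\to0$ would give two different trajectories in $M$ with the same symbols and the same $l$ observations.

Choose a smooth function $\alpha$ that vanishes on $\Delta$ and equals 1 outside the $\varepsilon$-neighbourhood of $\Delta$. Choose a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi=0$ on $(-\infty,1/2]$ and $\chi(1)=1$.

The hidden variables are:

- an estimate $p\in\mathbb R^\nu$ of the state;
- a *short register* $(b_w,\mathbf b_w)\in\mathbb R\times\mathbb R^{|w|}$ for each $w\in Q$;
- a *long register* $(a_w,\mathbf a_w)\in\mathbb R\times\mathbb R^{|w|}$ for each word with $1\le|w|\le l$.

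The long registers start recording only when $\alpha$ detects an inconsistency. They therefore create no sheets.

**Algorithm 4.1** (the map $g_i$).

**Inputs.** An observation $z$ and the hidden variables.

**Steps.**

1. Put $p'=p+\sum_{w\in Q,\,|w|=m}b_w\big(R_w(p,(\mathbf b_w,z))-p\big)$.
2. Put $p''=p'+\sum_{|w|=l}\chi(a_w)\big(L_w(\mathbf a_w/a_w)-p'\big)$, where terms with $a_w\le1/2$ are zero.
3. Put $b_\emptyset=1$ and $a_\emptyset=\alpha(p,p'',z)$.
4. Simultaneously, set the short register of each $wi\in Q$ to $(b_w,\mathbf b_w,b_wz)$, and the long register of each $wi$ to $(a_w,\mathbf a_w,a_wz)$. Set the registers of words not ending in $i$ to zero.

**Outputs.** The prediction $\psi(f_i(p''))$, the new estimate $f_i(p'')$, and the new registers.

### 4.3 Proof of Theorem 1.1(b)

The maps $g_i$ are $C^1$. For $q\in Q$, define $H_q(x)$ as follows. The estimate is $x$, and all long registers are zero. The short register of $w$ is $(1,\mathbf z_w(x))$ if $w$ is a suffix of $q$, and zero otherwise. Let $\delta(q,i)$ be the longest suffix of $qi$ that lies in $Q$.

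At $(\psi(x),H_q(x))$, equation (6) gives $p'=p''=x$, so $a_\emptyset=0$. A word $wi\in Q$ is a suffix of $\delta(q,i)$ exactly when $w$ is a suffix of $q$. This proves (2). The number of sheets is $|Q|\le12k^m/m\le24k^{r-1}/r$, and it is $k$ if $r=2$.

Now start from an arbitrary $h_0$, and let $\alpha_t$ be the value of $a_\emptyset$ at time $t$. For $t\ge l$, the registers of $w$ vanish unless $w$ consists of the last $|w|$ symbols. In that case the short and long registers are $(1,\mathbf z_w(x_t))$ and $\alpha_{t-|w|}\cdot(1,\mathbf z_w(x_t))$. Hence
$$p_t''=p_t'+\chi(\alpha_{t-l})(x_t-p_t')\qquad(t\ge l).$$
Together with (6), this shows that once $p''_t=x_t$ at some time $t\ge l$, the same holds at all later times.

If $\alpha_t=1$ for some $t\le T+2l$, then $p''_{t+l}=x_{t+l}$. Otherwise $(\ast)$ gives $|p_t-x_t|<\rho$ for all $t\le T+l$. Apply Proposition 4.2 to $x_l,\dots,x_{l+T}$. At the time it provides, (6) gives $p'_t=x_t$, and so $p''_t=x_t$. In both cases $\hat z_t=z_t$ for all $t>T+3l$. ∎

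## 5 Instability of models with few sheets

### 5.1 Flag trees

**Definition 5.1 (Flag tree).** A *flag tree* is a family of subspaces $E^w$, $|w|\le m$, such that $E^\emptyset=\mathbb R^r$ and $E^{wi}$ is a hyperplane in $E^w$. A set $\mathcal A$ of words of length $m$ is *sparse* if each word $v$ with $|v|\le m$ is a prefix of at most $r-|v|$ of its members. The tree is in *general position* if the lines $E^w$, $w\in\mathcal A$, are independent for every sparse $\mathcal A$.

Given a constant $C$, call a word $w$ of length $m$ *exceptional* for a covector $\phi$ if
$$\|\phi|_{E^{w^-}}\|>C\,\|\phi|_{E^w}\|.$$

**Proposition 5.2.** *For a flag tree in general position there is $C$, valid also for all nearby trees, such that every covector has at most $m$ exceptional words.*

*Proof.* If a sparse set $\mathcal A$ consists of $r-|v|$ words with prefix $v$, then $E^v$ is the direct sum of its lines. There are finitely many such pairs $(v,\mathcal A)$. So we can choose $C$, locally uniformly, with
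$$\|\phi|_{E^v}\|\le C\max_{w\in\mathcal A}\|\phi|_{E^w}\|$$
for all these pairs and all $\phi$.

Suppose $\phi$ has at least $r$ exceptional words. Take a longest $v$ with $|v|<m$ that is a prefix of at least $r-|v|$ of them, and select exactly $r-|v|$ of these words. By maximality of $v$, the selected set is sparse. Since $E^{w^-}\subset E^v$, the selected word with the largest $\|\phi|_{E^w}\|$ is not exceptional. This is a contradiction. ∎

Given $r\times r$ matrices $B_u$ and covectors $\xi_u$ at the nodes, define
$$E_u^\emptyset=\mathbb R^r,\qquad E_u^{iw}=B_{ui}\big(E_{ui}^w\cap\ker\xi_{ui}\big). \tag{7}$$

Free groups are residually finite. Hence some finite group $G$ has elements $s_1,\dots,s_k$ whose products of length at most $m$ are all distinct. Given $\gamma_\emptyset\in G$, put $\gamma_{ui}=s_i^{-1}\gamma_u$. Our *reference data* are $\xi_u=dx^1$ and $B_{ui}=B(i,\gamma_{ui})$, with the following matrices.

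**Proposition 5.3.** *There are integer matrices $B(i,\gamma)$, of rank $m$ and with zero first column, with the following property. For every $\gamma_\emptyset$ and $u$, the spaces $(E_u^w)_{|w|\le m}$ form a flag tree in general position, and none of them lies in $\ker dx^1$.*

*Proof.* It suffices to treat $u=\emptyset$. Begin with invertible matrices. Then $E_\emptyset^w$ is the common kernel of the covectors
$$dx^1\circ(B_{v_1}B_{v_1v_2}\cdots B_v)^{-1},\qquad\emptyset\ne v\preceq w.$$
The matrices at distinct nodes of depth at most $m$ are independent variables. So these covectors can be any nonzero covectors, and every flag tree occurs.

For a given sparse $\mathcal A$, some flag tree has independent lines on $\mathcal A$. Build it from the leaves. At each word $v$, place the $k$ subtrees in a space of dimension $r-|v|$ by generic linear injections. Their selected lines number at most $r-|v|$ in total, so they remain independent. Also, a generic rotation of any flag tree has no member in $\ker dx^1$.

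Thus each of the finitely many requirements holds on a nonempty Zariski open set of matrices, and some integer matrices satisfy them all. The first columns play no role in (7), so we set them to zero. ∎

The intersections in (7) are transverse for the reference data, so the flag trees depend continuously on the data. Hence there are $\varepsilon>0$ and $C$ such that all data within $\varepsilon$ of the reference data satisfy the following at every node $u$:

- **(F1)** Every covector has at most $m$ exceptional words in the flag tree $(E_u^w)_w$.
- **(F2)** If $u\ne\emptyset$, then $|B_uv|\ge|v|/C$ for $v\in\ker\xi_u$.
- **(F3)** $\|\xi_u|_{E_u^w}\|\ge1/C$ for $|w|\le m$.

### 5.2 Construction of the open set

We first build a system on $\mathbb T^r\times G$. Integer row reduction writes each $B=B(i,\gamma)$ as $ZU$, with $Z\in SL_r(\mathbb Z)$ and $U$ strictly upper triangular. For an integer $\lambda$, the matrix
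$$A(i,\gamma)=Z(I+\lambda U)=Z+\lambda B$$
lies in $SL_r(\mathbb Z)$. Fix $\lambda$ so large that $\|Z\|/\lambda<\varepsilon/2$ for each $Z$, and $p_0\lambda^2/(2C^4)\ge\Lambda$. Put
$$\bar f_i(x,\gamma)=\big(A(i,\gamma)(x-\tau_{i,\gamma}),\ s_i\gamma\big),$$
and write $\bar x_w(y)$ for the tree of pasts of this system.

Choose the translations $\tau_{i,\gamma}$ independently and uniformly, and fix the component of $y$. Each $\bar x_w(y)$ with $|w|=m$ is a homomorphic image of $y$ plus a constant. These constants are independent and uniform, because each contains a translation that occurs in no other.

Take $r+1$ of these words and one coordinate for each. The chosen coordinates vanish together for some $y$ only if a uniform point of $\mathbb T^{r+1}$ lies in a homomorphic image of $\mathbb T^r$. This has probability zero. We may therefore fix translations such that, for every $y$, at most $r$ of the points $\bar x_w(y)$ with $|w|=m$ have a zero coordinate.

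Let $K(\eta)=[\eta,1-\eta]^r\times G$. By compactness there is $\eta>0$ such that
$$\#\{w:\ |w|=m,\ \bar x_w(y)\notin K(3\eta)\}\le r\qquad\text{for every }y. \tag{8}$$
After decreasing $\eta$, some $y_0$ also has $\bar x_u(y_0)\in K(3\eta)$ for all $|u|<m$.

We now transfer the system to $M$. Rescale the volume, and identify $(0,1)^r\times G$ with cubes having disjoint closures in a single volume-preserving chart. Let $\psi^*$ be a smooth function equal to $x^1$ on each cube.

The set $K(\eta)\cap\bar f_i^{-1}K(\eta)$ is a finite union of disjoint compact convex sets. These lie in the interiors of disjoint closed discs, which $\bar f_i$ maps affinely onto disjoint discs, preserving orientation and volume. By the disc theorem [6, Chapter 8, §3], this map of discs extends to a diffeomorphism of $M$. The complement of slightly smaller discs is connected, so Moser's argument [11] makes the extension volume-preserving without changing it on those discs. We obtain volume-preserving diffeomorphisms $f_i^*$ that agree with $\bar f_i$ near $K(\eta)\cap\bar f_i^{-1}K(\eta)$.

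Consider $(\psi,f)$ near $(\psi^*,f^*)$, and a root $y\in K(\eta)$ in the cube $\gamma_\emptyset$. Call the root *regular*. Call $ui$ regular if $u$ is regular and $\bar f_i^{-1}(x_u)\in K(2\eta)$. In that case $x_{ui}$ is close to $\bar f_i^{-1}(x_u)$, and so lies in $K(\eta)$. On a small enough neighbourhood $\mathcal U$ of $(\psi^*,f^*)$ the following hold:

- **(U1)** At regular nodes, $c_u$ and $\lambda^{-1}A_u$ are within $\varepsilon$ of the reference data.
- **(U2)** For regular $u$, at most $r$ words $w$ of length $m$ have $uw^-$ regular and $uw$ not regular.
- **(U3)** For all roots in a neighbourhood $Y$ of $y_0$, every node of depth less than $m$ is regular.
- **(U4)** The Jacobians of the $f_i$ are at most 2.

To see (U2), let $w$ be such a word and $i$ its last letter. For small $\mathcal U$, the point $\bar f_i^{-1}(x_{uw^-})$ is within $\eta$ of $\bar x_w(x_u)$. It lies outside $K(2\eta)$, so $\bar x_w(x_u)\notin K(3\eta)$, and (8) applies.

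### 5.3 Proof of Theorem 1.2

Take a system in $\mathcal U$, an exact model with $n\le k^m/(6r^2)$ sheets, and a root $y\in Y$. In (7), use $\xi_u=c_u$ and $B_u=\lambda^{-1}A_u$ at regular nodes, and the reference data elsewhere. By (U1), properties (F1)–(F3) hold.

Cut the tree at depth $N+m$. For regular $u$ with $|u|\le N$, let $D_u$ consist of the leaves extending some $uw$, where $w$ is exceptional for one of the $\phi_{u,q}$ or is counted in (U2). Let all other $D_u$ be empty. Then
$$\mu_u(D_u)\le(nm+r)\beta^{-m}\le 2enr\,k^{-m}\le1/r.$$
Proposition 2.4 gives a leaf $\ell=\ell_1\cdots\ell_{N+m}$ in no $D_u$. By (U3) and induction, all its prefixes $u_j=\ell_1\cdots\ell_j$ are regular.

Start the model at $x_{u_N}$ on the given sheet $q$. Let $q_j$ be its sheet at $u_j$, and for $0\le j\le N$ put
$$\phi_j=\phi_{u_j,q_j},\qquad E_j=E_{u_j}^{\ell_{j+1}\cdots\ell_{j+m}},\qquad\Pi_j=E_{u_j}^{\ell_{j+1}\cdots\ell_{j+m-1}}.$$
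For $j<N$, let $v$ be a unit vector in $\Pi_{j+1}\cap\ker c_{u_{j+1}}$. By (7), $A_{u_{j+1}}v$ spans the line $E_j$. The word $\ell_{j+1}\cdots\ell_{j+m}$ is not exceptional for $\phi_j$. Proposition 2.3 and (F2) therefore give
$$\|\phi_{j+1}|_{\Pi_{j+1}}\|\ge|\phi_j(A_{u_{j+1}}v)|\ge\frac\lambda C\|\phi_j|_{E_j}\|\ge\frac{\lambda}{C^2}\|\phi_j|_{\Pi_j}\|.$$

By (F3), $\|\phi_0|_{\Pi_0}\|\ge1/C$. Since $\phi_N=J_N\,DH_q$ and $DH_q$ is bounded, this trajectory satisfies
$$|J_N|\ge c'(\lambda/C^2)^N, \tag{9}$$
with $c'>0$ independent of $N$ and $y$.

Thus each $y\in Y$ is the endpoint of a trajectory of length $N$ satisfying (9). Each word of length $N$ has probability at least $p_0^N$. By (U4) and a change of variables, (9) holds with probability at least $(p_0/2)^N\,\mathrm{vol}(Y)/\mathrm{vol}(M)$. Hence
$$\mathbb E|J_N|^2\ge c\Big(\frac{p_0\lambda^2}{2C^4}\Big)^N\ge c\,\Lambda^N.\qquad∎$$

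## 6 Examples

### 6.1 An area-preserving IFS on the torus

Theorem 1.2 is vacuous when $k^{r-1}<6r^2$. The following example shows that one sheet can be too few already for $k=r=2$. On $\mathbb T^2$ take
$$f_\pm(a,b)=\big(b\pm\tfrac14,\ \pm3b-a+\sqrt2\big),\qquad\psi(a,b)=\cos2\pi a,$$
with independent fair signs and $x_0$ uniform. The process is stationary.

Consider any exact model with one sheet. Put $\phi_0=d\psi$ and $\phi_N=J_N\,DH$. We have $e_2\in\ker d\psi$ and $Df_\pm e_2=e_1\pm3e_2$, and $x_1$ is uniform and independent of $\omega_0$. Proposition 2.3 gives
$$\mathbb E\,\phi_{N+1}(e_2)^2=\tfrac12\sum_\pm\mathbb E\,\phi_N(e_1\pm3e_2)^2=\mathbb E\,\phi_N(e_1)^2+9\,\mathbb E\,\phi_N(e_2)^2.$$
Hence $\mathbb E\,\phi_N(e_2)^2\ge2\pi^2\,9^{N-1}$, for any number of hidden variables.

Nevertheless, six delays embed $\mathbb T^2$. For two trajectories with the same signs, $s_t=a_t+a_t'$ satisfies
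$$s_{t+2}\mp3s_{t+1}+s_t=2\sqrt2\pmod{\mathbb Q}.$$
Three zeros of $s$ with both gaps at most 2 would make $2\sqrt2$ times one of $1$, $1\pm3$ or $3\pm1\pm1$ rational. So among any six consecutive times, two adjacent ones have $s_t\ne0$. Equal observations force $a_t=a'_t$ at these two times, and this determines the state. Taking $a'=a$ gives two adjacent times with $\sin2\pi a_t\ne0$, so the delay maps are also immersions.

### 6.2 The examples of Gibson and Lamb

Neither numerical example in [4] displays the obstruction. In the Hénon IFS, both generators send the level sets of $\psi$, which are vertical lines, to horizontal lines. Thus (3) fails, and the true system is itself a one-sheet model with memory 2. In the Möbius IFS, the generators have derivative of modulus at most 1 on the unit disc. The true system, with the real part as hidden variable, then has $|J_N|\le1$.

## 7 Conclusions

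For a generic IFS with all transitions allowed, the $k^{2r}$ sheets of the delay model can be reduced to order $k^{r-1}/r$ without losing finite memory, and no further. On an open set of systems, a further reduction by a factor of order $r$ forces exponential instability in mean square. Additional hidden variables do not help in either case.

The lower bounds concern models with $C^1$ sheets that are exact on all of $M$. They do not cover approximate models or models valid only on an attractor, and they make no claim about almost sure Lyapunov exponents. We have not determined whether the threshold in Theorem 1.2 can be raised to order $k^{r-1}/r$.
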